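# ESTIMATING AND DECIDING ADAPTIVELY IN ARBITRARY MODELS

Claude

*Autonomous unpublished manuscript*

The exponential decay of error probabilities is studied for estimators of a real parameter in an arbitrary dominated model, the limit being taken first in the sample size and then in the size of the error. It is shown that a single estimator is locally minimax, with the exact constant, at all points of the model. No smoothness, convexity, compactness or entropy assumption is made. As a consequence, the semiparametric information bound is attainable exactly where the parameter is Hellinger differentiable, and Stein's condition, in its Fréchet form, is necessary and sufficient for adaptation. For the center of symmetry, smoothed overall maximum likelihood is found to have efficiency at most 4/7, and the best efficiency that can be guaranteed for all symmetric unimodal densities is exactly 1/2.

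## 1 Inaccuracy Rates and Adaptation

Suppose that $n$ independent observations have a common distribution $P$ from a model $\mathcal P$, and that a real parameter $\theta(P)$ is to be estimated. We assume only that the $\sigma$-field is countably generated and that $\mathcal P$ is dominated by a $\sigma$-finite measure $\mu$. Denote by $\mathcal D$ the set of all distributions with a $\mu$-density. Densities are written in lower case, and $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2(\mu)$. Put

$$h(P,Q)=\|\sqrt p-\sqrt q\|,\qquad K(Q,P)=\int q\log\frac qp\,d\mu .$$

We shall use the standard facts $h^2\le K$ and

$$\min_Q\,[K(Q,P_1)+K(Q,P_2)]=-2\log\big(1-\tfrac12h^2(P_1,P_2)\big)\ge h^2(P_1,P_2).\tag{1}$$

When finite, this minimum is attained at the *geometric mean*, whose density is proportional to $\sqrt{p_1p_2}$.

For an estimator $T=(T_n)$ let

$$e_T(P,\varepsilon)=\liminf_{n\to\infty}-\frac1n\log P^n\big(|T_n-\theta(P)|>\varepsilon\big),\qquad a_T(P,r)=\inf\{\varepsilon>0:e_T(P,\varepsilon)\ge r\}.$$

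Thus $e_T$ is the inaccuracy rate of Bahadur (1960), and $a_T(P,r)$ is the accuracy that $T$ delivers with error exponent $r$.

There are two theories of adaptation to a nuisance parameter. In point estimation, Stein (1956) identified orthogonality of scores as a necessary condition. Sufficiency is proved under additional assumptions (see Bickel et al, 1993), since information bounds need not be attainable at the $\sqrt n$ scale (Ritov and Bickel, 1990). For error exponents, Rukhin (1984, 2000) gave a necessary and sufficient condition when the decisions and the nuisance values are finite in number. He observed that it can fail for shifts of symmetric densities, although adaptive estimation is possible there (Stone, 1975). This leaves two questions. Does the conflict between different nuisance values persist for close hypotheses, and if so, when?

We answer them through a theorem on general models. Fix $\gamma>0$ and define the *local constant* of $T$ at $P$ by

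$$c_T(P)=\sup_{M>0}\ \limsup_{r\downarrow0}\ r^{-\gamma}\sup\{a_T(P',r):P'\in\mathcal P,\ h^2(P,P')\le Mr\}.\tag{2}$$

The inner supremum excludes superefficiency. Regular problems correspond to $\gamma=1/2$, the location of a jump to $\gamma=1$, and ill-posed problems to $\gamma<1/2$. Put

$$\Gamma(P_1,P_2)=\inf_{Q\in\mathcal D}\big[K(Q,P_1)^\gamma+K(Q,P_2)^\gamma\big].$$

Let $c(P)\in[0,\infty]$ be the infimum of all $c\ge0$ such that, for $P_1,P_2\in\mathcal P$,

$$|\theta(P_1)-\theta(P_2)|\le c\,\Gamma(P_1,P_2)+o(s^\gamma)\quad\text{as } s=h^2(P,P_1)+h^2(P,P_2)\to0 .\tag{3}$$

By (1), $\Gamma(P_1,P_2)=O(s^\gamma)$. Hence (3) holds with $c=c(P)$ whenever this number is finite.

**Theorem 1** *Let $\mathcal P$, $\theta$ and $\gamma$ be arbitrary. Every estimator satisfies $c_T(P)\ge c(P)$ for all $P\in\mathcal P$. There is an estimator $T^*$ such that*

$$c_{T^*}(P)=c(P)\qquad\text{for all }P\in\mathcal P .$$

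So a uniformly best estimator always exists for the criterion (2). At each $P$ it is as good as any estimator designed for that $P$ alone, however irregularly $c(P)$ varies with $P$.

Earlier attainability results impose structure on the model. Bahadur (1960, 1967) treated maximum likelihood in regular parametric families. Shen (2001) gave sufficient conditions for Bahadur efficiency of sieve estimators in general parameter spaces. Hayashi (2002), extending Sievers (1978), obtained essentially the lower bound of Theorem 1 for one-parameter families and attained it in several location families. Puhalskii and Spokoiny (1998) developed a minimax theory for experiments obeying a large deviation principle. For linear functionals on convex models, Donoho and Liu (1991) showed that two-point bounds give the minimax rate.

Theorem 1 is proved in Section 2. Section 3 deals with the information bound, vector parameters and Stein's condition. Section 4 returns to Rukhin's symmetric shifts and to his observation that overall maximum likelihood can fail to adapt. The estimators constructed here are not meant as practical algorithms, and the sample size at which an exponent takes effect may depend on $P$.

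## 2 Uniformly best estimator: proof

We need three lemmas. The first is Bahadur's change of measure.

**Lemma 1** *If $K(Q,P)<\liminf -n^{-1}\log P^n(A_n)$, then $Q^n(A_n)\to0$.*

PROOF. Take $b$ strictly between the two numbers. Then

$$Q^n(A_n)\le e^{nb}P^n(A_n)+Q^n\Big(\sum_{j\le n}\log\frac qp(x_j)>nb\Big),$$

and both terms tend to zero. □

For $0<r\le1/2$, call $Z\in\mathcal D$ *$r$-close to $P$* if there is $Q\in\mathcal D$ with

$$K(Q,P)\le r,\qquad \int|z-q|\,d\mu\le r^2 .$$

In that case $h(Z,Q)\le r$ and $h(Z,P)\le2\sqrt r$.

In this section we may take $\mu$ to be a probability measure. Choose nested finite partitions $\Pi_n$ which together generate the $\sigma$-field, with $\Pi_n$ having at most $\sqrt n$ cells. Slowly refined partitions were used in a similar way by Tusnády (1977). Let $Z_n$ be the histogram: its density is constant on each cell, and it gives each cell its empirical frequency. If an observation falls in a $\mu$-null cell, put $Z_n=\mu$.

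**Lemma 2** *For every $P\in\mathcal D$ and $0<r\le1/2$,*

$$P^n(Z_n\text{ is not $r$-close to }P)\le e^{-nr+o(n)} .$$

PROOF. Let $\bar P_n$ have density $\bar p_n=E_\mu(p\mid\Pi_n)$. By martingale convergence, $\bar p_n\to p$ in $L^1$. There are at most $(n+1)^{\sqrt n}$ vectors of cell counts, and a vector giving the histogram $Z$ has probability at most $\exp\{-nK(Z,\bar P_n)\}$. Thus $K(Z_n,\bar P_n)\le r$ outside an event of probability at most $e^{-nr+o(n)}$.

Assume this inequality. Put $w=z_n/\bar p_n$, with $w=0$ where $\bar p_n=0$, and $q=wp$. Since $w$ is constant on cells, $q$ is a density and $K(Q,P)=K(Z_n,\bar P_n)\le r$. Also $\int z_n\log^+w\,d\mu\le r+1$. Hence for $N>1$

$$\int|z_n-q|\,d\mu\le N\int|\bar p_n-p|\,d\mu+2Z_n(w>N)\le N\int|\bar p_n-p|\,d\mu+\frac{2(r+1)}{\log N}.$$

The last bound is nonrandom. It is below $r^2$ if first $N$ and then $n$ are taken large. □

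**Lemma 3** *There is an absolute constant $C_0$ with the following property. If $Z$ is $r_i$-close to $P_i$, $i=1,2$, then some $Q$ satisfies*

$$K(Q,P_i)\le r_i+C_0(r_1\vee r_2)^{3/2},\qquad i=1,2 .$$

PROOF. Let $r=r_1\vee r_2$, and take $Q_1,Q_2$ from the definition of closeness. Then $q_1\wedge q_2=(1-\tau)q$ for a density $q$ and some $\tau\le r^2$. Write $q_i=(1-\tau)q+\tau q_i'$ with densities $q_i'$. Since $q_i$ dominates each of the two summands,

$$K(Q_i,P_i)\ge(1-\tau)K(Q,P_i)+\tau K(Q_i',P_i)-H(\tau),$$

where $H$ is the binary entropy. Therefore $K(Q,P_i)\le[r_i+H(r^2)]/(1-r^2)$, which gives the claim. □

PROOF OF THEOREM 1. *The lower bound.* Let $c_T(P)<b<\infty$ and $0<\eta<1$. Given $P_1\ne P_2$ with small $s$, choose $Q$ so that $K_i=K(Q,P_i)$ satisfy

$$K_1^\gamma+K_2^\gamma\le\Gamma(P_1,P_2)+\eta s^\gamma .$$

Then $K_i=O(s)$, uniformly in $\eta$. Put $r_i=K_i+\eta s$. Since $h^2(P,P_i)\le r_i/\eta$, definition (2) gives $e_T(P_i,br_i^\gamma)\ge r_i>K_i$ for small $s$. By Lemma 1, both events $|T_n-\theta(P_i)|\le br_i^\gamma$ have $Q^n$-probability tending to one. Hence

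$$|\theta(P_1)-\theta(P_2)|\le b(r_1^\gamma+r_2^\gamma)\le b\,\Gamma(P_1,P_2)+\beta(\eta)s^\gamma ,$$

where $\beta(\eta)\to0$ as $\eta\to0$, by uniform continuity of $t^\gamma$ on bounded intervals. Thus $c(P)\le b$.

*The construction.* As in the extension theorem of McShane (1934), we take a common point of a family of intervals. Their lengths must allow every local constant to be preserved. For Lipschitz functions on metric spaces, a related extension problem was solved by Di Marino, Gigli and Pratelli (2020).

Let $B\in\mathcal P$ have $c(B)<\infty$. Define $\omega_B(t)\in[0,\infty]$ as the least number such that

$$|\theta(P_1)-\theta(P_2)|\le c(B)(r_1^\gamma+r_2^\gamma)+\omega_B(t)L,\qquad L=h(B,Z)^{2\gamma}+r_1^\gamma+r_2^\gamma ,\tag{4}$$

whenever $Z$ is $r_i$-close to $P_i\in\mathcal P$, $i=1,2$, and $L\le t$. This function is nondecreasing. For such $Z,P_1,P_2$, the quantity $s$ of (3), computed at $B$, satisfies $s^\gamma=O(L)$. Lemma 3 gives $\Gamma(P_1,P_2)\le r_1^\gamma+r_2^\gamma+o(L)$, uniformly as $L\to0$. Consequently $\omega_B(0+)=0$.

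Fix $Z\in\mathcal D$. Call a triple $(B,P,r)$, with $B,P\in\mathcal P$, *admissible* if $c(B)<\infty$, $Z$ is $r$-close to $P$, and

$$\ell=h(B,Z)^{2\gamma}+r^\gamma\le1,\qquad \omega_B(2\sqrt\ell)<\infty .$$

Attach to it the closed interval with center $\theta(P)$ and half-length

$$c(B)(r^\gamma+\ell^2)+2\ell\,\omega_B(2\sqrt\ell).\tag{5}$$

We claim that any two of these intervals meet. Take admissible triples $(B_i,P_i,r_i)$ with $\ell_2\le\ell_1$. Let $\Delta=|\theta(P_1)-\theta(P_2)|$, and note that

$$L_i=h(B_i,Z)^{2\gamma}+r_1^\gamma+r_2^\gamma\le2\ell_1 .$$

If $\ell_2<\ell_1^2$, then $r_2^\gamma<\ell_1^2$, and (4) at $B_1$ gives

$$\Delta\le c(B_1)(r_1^\gamma+\ell_1^2)+2\ell_1\omega_{B_1}(2\ell_1).$$

So the first interval contains the center of the second.

If $\ell_2\ge\ell_1^2$, then $L_i\le2\sqrt{\ell_i}$ for both $i$. Average the inequalities (4) at $B_1$ and $B_2$ with weights $w_i=r_i^\gamma/(r_1^\gamma+r_2^\gamma)$. Since $w_iL_i\le\ell_i$,

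$$\Delta\le\sum_{i=1}^2\big[c(B_i)r_i^\gamma+\ell_i\,\omega_{B_i}(2\sqrt{\ell_i})\big].$$

This proves the claim.

Pairwise intersecting compact intervals have a common point. Let $\Theta(Z)$ be such a point, or zero if no triple is admissible, and put $T_n^*=\Theta(Z_n)$. This is measurable because $Z_n$ takes finitely many values.

*The upper bound.* Let $c(P)<\infty$ and $h^2(P,P')\le Mr$. If $Z_n$ is $r$-close to $P'$, the triple $(P,P',r)$ has

$$\ell\le\big[1+(2+\sqrt M)^{2\gamma}\big]r^\gamma .$$

It is therefore admissible for small $r$, and (5) yields

$$|T_n^*-\theta(P')|\le(c(P)+o(1))\,r^\gamma .$$

Here $o(1)$ depends only on $P$, $M$ and $r$, and vanishes as $r\to0$. By Lemma 2 the same bound holds for $a_{T^*}(P',r)$. Thus $c_{T^*}(P)\le c(P)$. □

## 3 Information Bound and Stein's Condition

From now on $\gamma=1/2$. Say that $\theta$ has *canonical gradient* $\psi$ at $P$ if there is a linear space $\mathcal T\subset L^2(P)$, whose closure contains $\psi$, such that each $g\in\mathcal T$ admits a path $P_t\in\mathcal P$, $t\downarrow0$, with

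$$\sqrt{p_t}=\sqrt p+\tfrac12tg\sqrt p+o(t)\ \text{ in }L^2(\mu),\qquad \theta(P_t)=\theta(P)+tE_P\psi g+o(t).$$

The information bound is $\sigma^2=E_P\psi^2$. Note that $c_T(P)\le\sqrt2\,\sigma$ implies

$$\liminf_{\varepsilon\to0}\varepsilon^{-2}e_T(P,\varepsilon)\ge\frac1{2\sigma^2},$$

which is efficiency in the sense of Bahadur.

**Theorem 2** *If $\theta$ has canonical gradient $\psi$ at $P$, then $c(P)\ge\sqrt2\,\sigma$. Equality holds if and only if*

$$\theta(P')-\theta(P)=2\langle\psi\sqrt p,\sqrt{p'}-\sqrt p\rangle+o(h(P,P'))\tag{6}$$

*as $h(P,P')\to0$, $P'\in\mathcal P$. Thus $T^*$ attains the information bound at every point where (6) holds, and no estimator attains it, in the sense of (2), at a point where (6) fails.*

The positive part extends to joint estimation.

**Theorem 3** *For every $\theta:\mathcal P\to R^k$ there is an estimator $T$ with the following property. Suppose that the components of $\theta$ have canonical gradients $\psi=(\psi_1,\ldots,\psi_k)$ at $P$ which satisfy (6). Then for every $a\in R^k$ the estimator $a\cdot T$ of $a\cdot\theta$ has*

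$$c_{a\cdot T}(P)\le\sqrt{2E_P(a\cdot\psi)^2}.$$

Neither theorem assumes that $\psi$ depends continuously on $P$. Both proofs use the next estimate.

**Lemma 4** *Let $E_P\psi^2=\sigma^2<\infty$. As $\delta\to0$, uniformly over $h(P,P')\le\delta$ and $K(Q,P')\le\delta^2$,*

$$2\,|\langle\psi\sqrt p,\sqrt q-\sqrt{p'}\rangle|\le\sigma\sqrt{2K(Q,P')}+o(\delta).$$

PROOF. Let $\varphi$ be a truncation of $\psi$ with $|\varphi|\le N$ and $E_P(\varphi-\psi)^2\le\eta^2$. Write $K=K(Q,P')$. The entropy inequality and Bernstein's bound give, for $0<\lambda<1/N$,

$$\pm\lambda(E_Q\varphi-E_{P'}\varphi)\le K+\log E_{P'}e^{\pm\lambda(\varphi-E_{P'}\varphi)}\le K+\frac{\lambda^2E_{P'}\varphi^2}{2(1-N\lambda)} .$$

Optimizing in $\lambda$, we get $|E_Q\varphi-E_{P'}\varphi|\le\sqrt{2KE_{P'}\varphi^2}+NK$. Moreover $E_{P'}\varphi^2\le\sigma^2+O(N^2\delta)$, and

$$E_Q\varphi-E_{P'}\varphi=2\langle\varphi\sqrt p,\sqrt q-\sqrt{p'}\rangle+O(N\delta^2).$$

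Replacing $\varphi$ by $\psi$ changes the inner product by at most $\eta\delta$. Let $\delta\to0$ and then $\eta\to0$. □

PROOF OF THEOREM 2. By (1), $\Gamma(P_1,P_2)\le(\sqrt2+o(1))h(P_1,P_2)$. So if $c(P)<\infty$,

$$|\theta(P_1)-\theta(P_2)|\le\sqrt2\,c(P)\,h(P_1,P_2)+o(\sqrt s).\tag{7}$$

Take $P_1=P$ and $P_2=P_t$, with $E_Pg^2=1$. This gives $c(P)\ge\sqrt2\,E_P\psi g$, and hence $c(P)\ge\sqrt2\,\sigma$.

Suppose that (6) holds. Then

$$\theta(P_1)-\theta(P_2)=2\langle\psi\sqrt p,\sqrt{p_1}-\sqrt{p_2}\rangle+o(\sqrt s).$$

Choose $Q$ attaining $\Gamma(P_1,P_2)$ up to $o(\sqrt s)$, and apply Lemma 4 with $P'=P_1$ and $P'=P_2$. We obtain (3) with $c=\sqrt2\,\sigma$.

Conversely, let $c(P)=\sqrt2\,\sigma$. If $\sigma=0$, then (6) follows from (7). Otherwise we adapt an argument of Fitzpatrick (1984). Put $\delta=h(P,P')$ and $w=(\sqrt{p'}-\sqrt p)/\delta$. Fix $N>1$ and $g\in\mathcal T$ with $E_Pg^2=1$. Let $P^\pm$ be the points at time $2N\delta$ on the paths corresponding to $\pm g$. Then

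$$\theta(P^\pm)-\theta(P)=\pm2N\delta E_P\psi g+o(\delta),$$

$$h(P',P^\pm)=\delta\|\pm Ng\sqrt p-w\|+o(\delta)\le\delta\Big(N\mp\langle g\sqrt p,w\rangle+\frac1{2N}\Big)+o(\delta).$$

Inequality (7) for the two pairs $(P',P^\pm)$ yields

$$\Big|\frac{\theta(P')-\theta(P)}\delta-2\sigma\langle g\sqrt p,w\rangle\Big|\le2N(\sigma-E_P\psi g)+\frac\sigma N+o(1).$$

Letting $\delta\to0$, then $g\to\psi/\sigma$, and then $N\to\infty$ proves (6). □

For Theorem 3 we extend $\theta$ differentiably beyond the model. Aversa, Laczkovich and Preiss (1985) and Koc and Kolář (2017) construct such extensions from closed sets when the derivative is of the first Baire class. In our case the needed regularity comes from the tangency of the gradient.

**Lemma 5** *Let $\theta$ be a real function on a subset $\mathcal M$ of a Hilbert space. Call $(x,v)$ a regular pair if $x\in\mathcal M$ and*

$$\theta(y)-\theta(x)=\langle v,y-x\rangle+o(\|y-x\|)\quad(y\in\mathcal M),\qquad \operatorname{dist}(x+tv,\mathcal M)=o(t)\quad(t\downarrow0).$$

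*There is a function $\Theta$ on the whole space such that $\Theta(z)=\theta(x)+\langle v,z-x\rangle+o(\|z-x\|)$ for every regular pair.*

PROOF. For a regular pair put $\nu=v/\|v\|$, with $\nu=0$ if $v=0$. Choose a nondecreasing $[0,\infty]$-valued function $\omega$, with $\omega(0)=\omega(0+)=0$, such that for all $t>0$

$$|\theta(y)-\theta(x)-\langle v,y-x\rangle|\le t\omega(t)\ \text{ if }\|y-x\|\le4t,\qquad \operatorname{dist}(x+t\nu,\mathcal M)<t\omega(t).$$

Let $\xi(t)=(4\|v\|+6)\sqrt{\omega(t)}$. We first show that any two regular pairs satisfy

$$\|v_1-v_2\|\le\xi_1(t)+\xi_2(t)\quad\text{if }\|x_1-x_2\|\le2t\text{ and }\omega_1(t)\vee\omega_2(t)\le\tfrac14 .\tag{8}$$

Put $D=v_1-v_2$, and let $\omega_j(t)$ be the larger of the two moduli. Take $y_i\in\mathcal M$ within $t\omega_i(t)$ of $x_i+t\nu_i$. Expanding $\theta(y_i)-\theta(x_i)$ at both $x_1$ and $x_2$ gives $|\langle D,y_i-x_i\rangle|\le3t\omega_j(t)$. Thus $|\langle D,\nu_i\rangle|\le(3+\|D\|)\omega_j(t)$, and

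$$\|D\|^2\le(\|v_1\|+\|v_2\|)(3+\|D\|)\omega_j(t)\le(2\|v_j\|+3+\|D\|)^2\omega_j(t).$$

Taking square roots proves (8).

Now fix $z$. Consider the regular pairs for which $\ell=\|z-x\|$ satisfies $\ell\le1$, $\|v\|\sqrt\ell\le1$ and $\omega(\ell^{1/4})\le1/4$. Attach to each the closed interval with center $m=\theta(x)+\langle v,z-x\rangle$ and half-length

$$\ell\,[\omega(\ell)+\xi(\ell^{1/4})+2\ell].$$

For two such pairs with $\ell_2\le\ell_1$,

$$|m_1-m_2|\le\ell_1\omega_1(\ell_1)+\|v_1-v_2\|\ell_2 .$$

If $\ell_2\le\ell_1^4$, the last term is at most $2\sqrt{\ell_2}\le2\ell_1^2$. Otherwise (8) with $t=\ell_1$ bounds it by $\sum_i\ell_i\xi_i(\ell_i^{1/4})$. So the intervals meet pairwise.

Let $\Theta(z)$ be a common point, or zero if there are no intervals. A fixed regular pair takes part for all small $\ell$, and its half-length is $o(\ell)$. □

PROOF OF THEOREM 3. Apply Lemma 5 to each component of $\theta$, with $\mathcal M=\{\sqrt p:P\in\mathcal P\}$, and put $T_n=\Theta(\sqrt{z_n})$. At a point $P$ as in the statement, the pair $(\sqrt p,2\psi_j\sqrt p)$ is regular for the $j$-th component, because $\psi_j$ is a limit of scores of paths.

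Let $h^2(P,P')\le Mr$, and let $Z_n$ be $r$-close to $P'$, with $Q$ as in the definition of closeness. Then, uniformly,

$$a\cdot(T_n-\theta(P'))=2\langle(a\cdot\psi)\sqrt p,\sqrt q-\sqrt{p'}\rangle+o(\sqrt r).$$

Lemmas 4 and 2 complete the proof. □

Consider now $\mathcal P=\{P_{\theta,\alpha}\}$, where $\theta$ is identifiable and ranges over an open subset of $R^k$, and $\alpha$ ranges over an arbitrary set. Suppose that at $P=P_{\theta,\alpha}$ the family with $\alpha$ fixed is differentiable in quadratic mean, with score $S$ and nonsingular information matrix $I$. Call $T$ *adaptive at $P$* if, in the full model,

$$c_{a\cdot T}(P)\le\sqrt{2a\cdot I^{-1}a}\qquad\text{for all }a .$$

By Theorem 2, no smaller value is possible even when $\alpha$ is known.

**Corollary 1** *An estimator adaptive at $P$ exists if and only if*

$$\theta'-\theta=2I^{-1}\langle S\sqrt p,\sqrt{p_{\theta',\alpha'}}-\sqrt p\rangle+o(h)\quad\text{as }h=h(P,P_{\theta',\alpha'})\to0 .\tag{9}$$

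*One estimator is adaptive at all points where (9) holds.*

PROOF. Apply Theorems 2 and 3 with $\mathcal T$ spanned by the components of $S$, and $\psi=I^{-1}S$. □

If $\theta$ is Hellinger continuous at $P$, then (9) is equivalent to

$$\langle S\sqrt p,\sqrt{p_{\theta',\alpha'}}-\sqrt{p_{\theta',\alpha}}\rangle=o(h).$$

This is Stein's orthogonality condition, required for all modes of approach to $P$.

**Corollary 2** *Let $k=1$, and let $b_1,\ldots,b_g$ be distinct numbers with smallest gap $d$. To decide among the values $\theta+\varepsilon b_i$, choose the one nearest to $T_n^*$. For every $\alpha$ at which (9) holds, this rule has error exponent at least $(1-o(1))Id^2\varepsilon^2/8$ as $\varepsilon\to0$.*

PROOF. The $g$ distributions lie within Hellinger distance $O(\varepsilon)$ of $P$. For fixed $0<\eta<1$ and $r=(1-\eta)Id^2\varepsilon^2/8$, (2) shows that each has $a_{T^*}(\cdot,r)<d\varepsilon/2$ when $\varepsilon$ is small. □

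The optimal Chernoff exponent for known $\alpha$ is asymptotic to $Id^2\varepsilon^2/8$. Under (9), therefore, the obstruction found by Rukhin disappears to first order, whatever the size of the nuisance set.

## 4 Examples

### 4.1 Integral of the Squared Density

Let $\mathcal P$ consist of the densities on $[0,1]$ with essential supremum below a fixed $N>1$, and let $\theta(P)=\int p^2$. The paths $p(1+tg)$, with $g$ bounded and centered, give $\psi=2(p-\theta)$. Writing $p'-p=2w\sqrt p+w^2$, where $w=\sqrt{p'}-\sqrt p$, one obtains (6) with remainder $O(Nh^2)$. Hence $T^*$ attains the information bound at every point.

This is one of the functionals for which Ritov and Bickel (1990) showed that no estimator converges at a polynomial rate throughout the model. So the attainability statement of Theorem 2 has no counterpart at the $\sqrt n$ scale.

### 4.2 Center of Symmetry

Let $P_{\theta,f}$ have Lebesgue density $f(x-\theta)$, where $f$ is any symmetric density. Write $u=\sqrt f$ and $R_tv(x)=v(2t-x)$. If $I=4\|u'\|^2<\infty$, the score is defined by $Su=-2u'$, and

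$$R_tu-u=tSu+o(t)\quad\text{in }L^2 .\tag{10}$$

**Proposition 1** *In the model of all symmetric densities, $T^*$ is adaptive at every $P_{\theta,f}$ with $I<\infty$.*

PROOF. Take $\theta=0$. Let $P'$ be symmetric about $t$, and put $w=\sqrt{p'}-u$ and $h=\|w\|$. Then $R_tu-u=w-R_tw$, so $\|R_tu-u\|\le2h$. The left-hand side is bounded away from zero outside any neighborhood of $t=0$. By (10), $t=O(h)$ as $h\to0$.

Take the inner product of the identity with $Su$. Since $R_t$ is self-adjoint and $R_t(Su)\to-Su$, we get $tI=2\langle Su,w\rangle+o(h)$. This is (9). □

The remaining examples use the following facts.

**Lemma 6** *Let $j$ be continuous and positively homogeneous of degree one on $[0,\infty)^2$.*

1. *The functional $\int j(p,q)$ is uniformly $L^1$-continuous on pairs of densities.*
2. *Assume also that $j(a,1)=o((a-1)^2)$ as $a\to1$. Let $\sqrt{p_\varepsilon}$ and $\sqrt{q_\varepsilon}$ each have the form $u+\varepsilon y_\varepsilon u+o(\varepsilon)$ in $L^2$, with $|y_\varepsilon|$ bounded by a fixed function in $L^2(f)$. Then $\int j(p_\varepsilon,q_\varepsilon)=o(\varepsilon^2)$.*

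PROOF. By homogeneity and uniform continuity on compact sets, for each $\eta>0$ there is $C_\eta$ with

$$|j(a,b)-j(a',b')|\le\eta(a+b)+C_\eta(|a-a'|+|b-b'|).$$

This proves part 1. In part 2, $j(a,b)=(\sqrt a-\sqrt b)^2\kappa(a/b)$, where $\kappa$ is bounded and tends to zero at 1. Since $p_\varepsilon/q_\varepsilon\to1$ in $f$-probability, dominated convergence applies. □

### 4.3 Overall Maximum Likelihood

Let $\hat q_n$ be a density estimator which is $L^1$-consistent under every density. A kernel estimator with bandwidth $b_n\to0$, $nb_n\to\infty$, has this property (Devroye, 1983). Consider the criteria

$$J_1(q,t)=K\big(q,\tfrac12(q+R_tq)\big),\qquad J_2(q,t)=\tfrac12h^2(q,R_tq).$$

The first is the minimum of $K(q,f(\cdot-t))$ over symmetric $f$. Minimizing $J_1(\hat q_n,t)$ in $t$ is therefore overall maximum likelihood for the smoothed sample. The second criterion underlies the estimator of Beran (1978), which is fully efficient at the $\sqrt n$ scale.

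**Theorem 4** *Let $T_n$ minimize $J_i(\hat q_n,t)$ up to an error tending to zero, where $i=1$ or $2$. For every symmetric $f$ with $I<\infty$,*

$$\limsup_{\varepsilon\to0}\varepsilon^{-2}e_T(P_{\theta,f},\varepsilon)\le\frac47\cdot\frac I2 .$$

PROOF. Take $\theta=0$ and $P=P_{0,f}$. We tilt $f$ only part of the way towards a false center, and add a fine ripple which is symmetric about that center.

Let $a=4/7$, $b>1$ and $d>b-a$. Put $\lambda_k=\pi k/(2d)$ and $m_k=8d^2/(\pi k)^2$. Then $\sum m_k=4d^2/3$, and a classical Fourier series gives

$$W(s):=\sum_{k\ge1}m_k\sin^2(\lambda_ks)=s(2d-s),\qquad0\le s\le2d .$$

Since $W\ge0$ everywhere, $W(s)>s(2(b-a)-s)$ for all $s>0$. Equivalently,

$$(\tau-a)^2+W(b-\tau)>(b-a)^2\qquad\text{for }\tau<b .$$

We may therefore choose $N$ and a bounded odd truncation $\varphi$ of $S$ so that

$$F(\tau)=E_P(a\varphi-\tau S)^2+I\sum_{k\le N}m_k\sin^2(\lambda_k(b-\tau))$$

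satisfies $\min_{|\tau|\le1}F(\tau)>F(b)$. Define

$$V(y)=\sum_{k\le N}\sqrt{2Im_k}\,\cos(\lambda_k(y-b)),\qquad q_\varepsilon(x)\propto f(x)\big[1+\varepsilon a\varphi(x)+\varepsilon V(x/\varepsilon)\big].$$

By the Riemann–Lebesgue lemma, the normalizing constant is $1+o(\varepsilon)$ and

$$K(Q_\varepsilon,P)\le\tfrac12I\varepsilon^2\big(a^2+\tfrac43d^2+o(1)\big).\tag{11}$$

By (10) and continuity of translation in $L^2$, uniformly for bounded $\tau$,

$$\sqrt{q_\varepsilon}-R_{\varepsilon\tau}\sqrt{q_\varepsilon}=\varepsilon u\Big[a\varphi-\tau S+\sum_{k\le N}\sqrt{2Im_k}\,\sin(\lambda_k(b-\tau))\sin\big(\lambda_k(x/\varepsilon-\tau)\big)\Big]+o(\varepsilon).$$

A second use of the Riemann–Lebesgue lemma gives $J_2(q_\varepsilon,\varepsilon\tau)=\varepsilon^2F(\tau)/2+o(\varepsilon^2)$, again uniformly. The same holds for $J_1$. Indeed, $J_1-J_2=\int j(q,R_tq)$ with

$$2j(y,z)=y\log\frac{2y}{y+z}+z\log\frac{2z}{y+z}-(\sqrt y-\sqrt z)^2 ,$$

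and part 2 of Lemma 6 applies along any bounded family $\tau_\varepsilon$.

Hence, for small $\varepsilon$,

$$J_i(q_\varepsilon,\varepsilon b)<\inf_{|t|\le\varepsilon}J_i(q_\varepsilon,t).$$

Under $Q_\varepsilon$, part 1 of Lemma 6 shows that $J_i(\hat q_n,t)\to J_i(q_\varepsilon,t)$ in probability, uniformly in $t$. Thus $Q_\varepsilon^n(|T_n|>\varepsilon)\to1$, and Lemma 1 gives $e_T(P,\varepsilon)\le K(Q_\varepsilon,P)$. Finally let $b\downarrow1$ and $d\downarrow3/7$ in (11). The factor $a^2+4d^2/3$ tends to $16/49+12/49=4/7$. □

Overall maximum likelihood thus fails at every density of finite information, although by Proposition 1 adaptation is possible at all of them at once.

### 4.4 Densities with Infinite Information

When $f$ is known, the best exponent for deciding between $\theta=\varepsilon$ and $\theta=-\varepsilon$ is the Chernoff number

$$C(f,\varepsilon)=-\log\int u(x-\varepsilon)u(x+\varepsilon)\,dx .$$

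Consider a rule which may depend on $\varepsilon$ but not on $f$. Let $e(f,\varepsilon)$ be the smaller of its two error exponents, and call $\liminf_{\varepsilon\to0}e(f,\varepsilon)/C(f,\varepsilon)$ its *efficiency at $f$*. Let $\mathcal U$ be the set of symmetric unimodal densities.

Fractions of the optimal exponent were proposed as a criterion by Feder and Merhav (2002). Finite-sample adaptation for such densities, up to logarithmic or constant factors, is studied by Compton and Valiant (2025) and by Wang and Gao (2026). For error exponents the exact constant can be found.

**Theorem 5**

1. *There is an estimator whose sign has efficiency at least $1/2$ at every $f\in\mathcal U$.*
2. *Every rule has efficiency at most $1/2$ on a residual subset of $\mathcal U$, in the $L^1$ metric.*
3. *Every rule has efficiency zero on a residual subset of the space of all symmetric densities.*

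Both spaces are complete, so these residual sets are dense.

PROOF. 1. Put $D(f,\varepsilon)=1-e^{-C(f,\varepsilon)}$. For $f\in\mathcal U$ this is nondecreasing in $\varepsilon$, because $u$ is a superposition of indicators of symmetric intervals.

Let $P_i=P_{\theta_i,f_i}$ with $f_i\in\mathcal U$, and suppose that the intervals $[\theta_i-\varepsilon_i,\theta_i+\varepsilon_i]$ are disjoint. Take a point $m$ between them. By unimodality, the odd parts $(\sqrt{p_i}-R_m\sqrt{p_i})/2$ have opposite signs at each point. Their squared norms are $D(f_i,|\theta_i-m|)/2$. Since taking the odd part is an orthogonal projection,

$$h^2(P_1,P_2)\ge\tfrac12D(f_1,\varepsilon_1)+\tfrac12D(f_2,\varepsilon_2).\tag{12}$$

Let $\chi(r)=r+2C_0r^{3/2}$. If $Z$ is $r_i$-close to $P_i$, $i=1,2$, then Lemma 3 and (1) give $h^2(P_1,P_2)\le\chi(r_1)+\chi(r_2)$.

Attach to $Z$ every interval $[\theta-\varepsilon,\theta+\varepsilon]$ such that $Z$ is $r$-close to $P_{\theta,f}$ for some $f\in\mathcal U$ and some $r$ with $\chi(r)<D(f,\varepsilon)/2$. By (12) these intervals meet pairwise. Let $T_n$ be a common point for $Z=Z_n$. Lemma 2 gives

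$$e_T(P_{\theta,f},\varepsilon)\ge\sup\{r\le\tfrac12:\chi(r)<\tfrac12D(f,\varepsilon)\}=\big(\tfrac12-o(1)\big)C(f,\varepsilon)$$

as $C(f,\varepsilon)\to0$. Applying this with $\varepsilon'\uparrow\varepsilon$ gives the same bound for the sign of $T_n$.

2. For $\eta>0$ let $\mathcal N_\eta$ be the set of $f\in\mathcal U$ such that $e(f,\varepsilon)>(\frac12+\eta)C(f,\varepsilon)$ for all $\varepsilon<\eta$. It suffices to prove that $\mathcal N_\eta$ is nowhere dense.

Any nonempty open set $O\subset\mathcal U$ contains an $f$ for which $u$ is smooth with compact support. Let $u_1(x)$ be the value of $u$ at the point of $4\varepsilon\mathbb Z$ nearest to $x$. Define $u_2$ in the same way from $2\varepsilon+4\varepsilon\mathbb Z$. Then $\|u_i\|=1+O(\varepsilon^2)$, and $f_i=u_i^2/\|u_i\|^2$ lies in $O$ for small $\varepsilon$.

The jumps of $u_i$ are $4\varepsilon$ apart and have size $4\varepsilon|u'|+O(\varepsilon^2)$. Each contributes to $u_i(x-\varepsilon)-u_i(x+\varepsilon)$ on an interval of length $2\varepsilon$. Hence

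$$C(f_i,\varepsilon)\sim I\varepsilon^2 .$$

On the other hand, $u_1(x-\varepsilon)$ and $u_2(x+\varepsilon)$ are constant on the same cells, with values $u(4k\varepsilon)$ and $u(4k\varepsilon+2\varepsilon)$. For $P_1=P_{\varepsilon,f_1}$ and $P_2=P_{-\varepsilon,f_2}$ this gives $h^2(P_1,P_2)\sim I\varepsilon^2$.

Let $G$ be the geometric mean of $P_1$ and $P_2$. With $j(y,z)=\sqrt{yz}\log(z/y)-(z-y)$, Lemma 6 gives

$$K(G,P_1)-K(G,P_2)=\frac{\int j(p_1,p_2)}{1-h^2(P_1,P_2)/2}=o(\varepsilon^2).$$

Together with (1), this shows that $K(G,P_i)\sim I\varepsilon^2/2$. Fix a small $\varepsilon<\eta$ for which

$$K(G,P_i)<(\tfrac12+\eta)\,C(f_i,\varepsilon),\qquad i=1,2 .\tag{13}$$

By part 1 of Lemma 6, (13) persists, with the corresponding geometric mean, when $f_1$ and $f_2$ vary in small neighborhoods $O_1,O_2\subset O$. If both neighborhoods met $\mathcal N_\eta$, Lemma 1 would force the rule to choose both $\varepsilon$ and $-\varepsilon$ with $G^n$-probability tending to one. So one of them misses $\mathcal N_\eta$.

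3. Repeat this argument in the space of symmetric densities, with $\eta$ in place of $\frac12+\eta$ and

$$u_{1,2}(x)=u(x)\Big(1\pm\sqrt\varepsilon\,\cos\frac{\pi x}{2\varepsilon}\Big).$$

Here $\|u_i\|^2=1+\varepsilon/2+O(\varepsilon^2)$ and $C(f_i,\varepsilon)\sim\varepsilon$. The oscillating factors of $u_1(x-\varepsilon)$ and $u_2(x+\varepsilon)$ coincide. Hence $h^2(P_1,P_2)=O(\varepsilon^2)$, and (1) gives $K(G,P_i)=O(\varepsilon^2)$, as required. □
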